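\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\veps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathds{1}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bw}{\bm{w}}
\newcommand{\Prod}{\mathsf{Prod}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
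\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A trichotomy for testing entanglement properties\\ with one-sided error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An entanglement property is a closed class of $n$-partite pure states which is unaffected by local isometries. Examples include bounded Schmidt-rank, tensor network states, and superpositions of a few biseparable states. For each fixed nontrivial property, we classify the cost of testing it with one-sided error, as a function of the distance $\veps$ and the local dimension. We first show that either there is no test at all for some dimension and distance, or the copy complexity is $\Theta(1/\veps^2)$, with constants that depend on the property but not on the dimension. The second case occurs exactly when the property is defined by polynomial equations. We then determine when this rate is attainable by measuring few copies at a time. Two-copy measurements suffice if the property says that the state is a product across one of a list of partitions. For every other testable property, adaptive $\ell$-copy measurements need $\Omega(1/(\ell\veps^4))$ copies, and for large constant $\ell$ the copy complexity is $\Theta(1/\veps^{\alpha})$ for a rational $\alpha\geq 4$. All lower bounds are for sufficiently large dimension and small $\veps$. Our main tool shows that local Gaussian maps into a constant dimension preserve the distance to any such polynomially defined property up to a small relative error. For fixed $n$, it also gives an algorithm that estimates the distance to superpositions of $r$ biseparable states from $\poly(r/\veps)$ copies.
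\end{abstract}

\section{Introduction}
Suppose a device prepares copies of a pure state $\psi$ shared among $n$ parties, and one would like to know whether its entanglement is of some restricted kind. Quantum property testing~\cite{MdW16} asks for a measurement on $\psi^{\otimes N}$ which accepts when $\psi$ has the property and rejects when $\psi$ is $\veps$-far from it in trace distance. The least workable $N$ is the \emph{copy complexity}. Tests with \emph{one-sided error}, which never reject a state with the property, are of special interest, because a rejection then proves that the state lies outside the class.

Such tests are known for a short list of properties. Harrow and Montanaro~\cite{HM13} analyzed a test for product states, and the rank test of O'Donnell and Wright~\cite{OW15} handles Schmidt-rank at most $r$. The latter was extended to matrix product states by Soleimanifar and Wright~\cite{SW22} and to tree tensor network states by Lovitz and Lowe~\cite{LL24}. Once $n$ and $r$ are fixed, all of these tests use $O(1/\veps^2)$ copies, whatever the local dimension. Other work has sharpened our understanding of the same examples, through lower bounds~\cite{CWZ24,Wan26}, an exact analysis of the product test~\cite{BJW26}, and tolerant product testing~\cite{BHN26}.

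Each of these properties is defined by bounds on Schmidt-ranks across cuts. Many natural classes of multipartite states are not. For instance, a tripartite state of the form $a_1\otimes M_{23}+b_2\otimes M'_{13}$ is a superposition of just two biseparable states, yet it typically has full Schmidt-rank across every cut. For such a class one cannot begin by compressing the local spaces, as in the random dimension reduction of Lowe and Tan~\cite{LT26}, since that procedure requires a bound on the rank.

Our starting point is the algebraic view of one-sided testing taken in~\cite{LL24}. There, a property is regarded as a variety, and the best test projects onto the span of its tensor powers. Lovitz and Lowe showed that, for irreducible varieties, adaptivity does not help a tester who measures few copies at a time. They deduced that testing Schmidt-rank $r$ with $(r+1)$-copy measurements costs $\Theta(1/\veps^{2r})$ copies for fixed $r$, and asked what happens for larger batches. It is natural to ask which of these phenomena belong to the examples, and which are general laws. Experience with graphs gives little reason to expect a general quantitative answer. Every hereditary graph property is testable with one-sided error~\cite{AS08a}, but the dependence on $\veps$ can be arbitrarily bad~\cite{AS08b}.

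\subsection{Summary of results}
An \emph{entanglement property} $\calP$ of $n$-partite states specifies a closed set of pure states for every choice of local dimensions, in a way that is unaffected by local isometries. It is \emph{nontrivial} if some state has it and some state does not. It is \emph{algebraic} if, in each dimension, it is the common zero set of homogeneous polynomials in the amplitudes. (See Section~\ref{sec:testing} for formal definitions.) The closure of each of the following classes is algebraic: tensor network states with a given graph and bond dimension; states of tensor rank at most $r$; superpositions of $r$ biseparable states, also known as tensors of partition rank at most $r$; and states which cannot be converted into a given target by stochastic local operations.

Unless stated otherwise, $\calP$ and $n$ are fixed. Implied constants may depend on them, but never on the local dimension $d$.

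\paragraph{Copy complexity with unrestricted measurements}
Our first result says that the behaviour of the known examples is the only one possible.

\begin{theorem}[Testing with one-sided error]\label{thm:main}
Let $\calP$ be a nontrivial entanglement property.
\begin{enumerate}
\item If $\calP$ is not algebraic, then for some $d$ and $\veps>0$ it cannot be tested with one-sided error using any finite number of copies.
\item If $\calP$ is algebraic, then for all $d$ and $\veps\in(0,1]$ it can be tested with one-sided error using $O(1/\veps^2)$ copies. For sufficiently large $d$ and small $\veps$, any such test requires $\Omega(1/\veps^2)$ copies.
\end{enumerate}
\end{theorem}

The substance of the theorem is the upper bound, proven in Section~\ref{sec:test}. It attains the optimal rate uniformly in $d$, however singular the variety is, and without any bound on local ranks. The upper bound also extends to mixed states (Corollary~\ref{cor:mixed}). The constant is not explicit, so the theorem does not improve the dependence on $n$ and $r$ obtained in~\cite{LL24} for trees.

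\paragraph{Tests using few-copy measurements}
Let $N_\ell(\veps,d)$ be the one-sided copy complexity when the tester measures at most $\ell$ copies at a time, possibly adaptively. Call $\calP$ a \emph{separability property} if there is a list of partitions of the parties such that a state has $\calP$ exactly when it is a product across some partition in the list. Full productness, biseparability and $k$-producibility are of this form. These turn out to be the only properties for which bounded batches attain the optimal rate.

\begin{theorem}[Testing with few-copy measurements]\label{thm:few}
Let $\calP$ be a nontrivial algebraic entanglement property, let $d$ be sufficiently large, and let $\veps$ be sufficiently small. If $\calP$ is a separability property, then $N_2(\veps,d)=\Theta(1/\veps^2)$. Otherwise, there are an integer $K$ and a rational number $\alpha\geq4$, depending only on $\calP$, such that the following hold.
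\begin{enumerate}
\item $N_\ell(\veps,d)=\Omega\big(1/(\ell\veps^4)\big)$ for every $\ell\geq1$.
\item $N_\ell(\veps,d)=O\big(\ell/(\ell\veps^2)^{K}\big)$ whenever $K<\ell\leq1/\veps^2$.
\item $N_\ell(\veps,d)=\Theta(1/\veps^{\alpha})$ for every fixed $\ell>K$. In this item the constants may also depend on $\ell$.
\end{enumerate}
\end{theorem}

The two theorems sort the nontrivial entanglement properties into three classes. Some cannot be tested with one-sided error. The separability properties are tested at the optimal rate by product tests. All others can be tested at the same rate, but only by measuring $\Omega(1/\veps^2)$ copies jointly, which is a constant fraction of all the copies. For $K<\ell\leq1/\veps^2$, the overhead relative to $1/\veps^2$ lies between two fixed positive powers of $1/(\ell\veps^2)$. Up to the value of this power, this answers the interpolation question of~\cite{LL24} for every fixed property. We prove Theorem~\ref{thm:few} in Section~\ref{sec:few}.

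\paragraph{Dimension reduction and polynomial bounds}
Say that a property has a \emph{description of size $s$} if it is the closure of the set of values of a family of multilinear expressions, each in at most $s$ tensors (Section~\ref{sec:formulas}). Each tensor may be shared by any subset of the parties. For example, superpositions of $r$ biseparable states have a description of size $2r$. Let $X$ be the set of scalar multiples of vectors with the property. A \emph{sketch} of dimension $m$ is a product $\bA=\bA_1\otimes\dots\otimes\bA_n$ of independent, normalized Gaussian matrices with $m$ rows. We write $\poly_n$ for a polynomial that depends only on $n$.

\begin{theorem}[Sketching preserves distance]\label{thm:sketch}
Every nontrivial algebraic entanglement property has a description of finite size. If a property has a description of size $s$, $\eta\in(0,1)$, and $m\geq\poly_n(s/\eta)$, then every vector $z$, in any local dimensions, satisfies
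\[
\E\big|\dist(\bA z,X)^2-\dist(z,X)^2\big|\leq\eta\,\dist(z,X)^2 .
\]
\end{theorem}

For low-rank matrices, this follows from projection-cost preserving sketches~\cite{CEM15}. Relative-error sketches for tensors of low rank appear in~\cite{SWZ19}. The sketches for general varieties in~\cite{ZK25} have size governed by the dimension of the variety, which here grows with $d$. On the algebraic side, Draisma's Noetherianity theorem~\cite{Dra19} shows that \emph{exact} membership in varieties of this kind is decided by restrictions of bounded dimension; see also~\cite{KZ20} and, for partition rank,~\cite{Met26}. Theorem~\ref{thm:sketch} is a metric version of that statement. It is essential for us that the error is relative, so that $m$ does not depend on $\veps$.

If two-sided error is allowed, the dependence on the description can be made polynomial, at the price of a larger power of $1/\veps$.

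\begin{theorem}[Estimating the distance]\label{thm:poly}
If a property has a description of size $s$, then the distance of an unknown pure state to it can be estimated to within $\pm\veps$, with probability at least $2/3$, using $\poly_n(s/\veps)$ copies.
\end{theorem}

\subsection{Overview of techniques}
The distance to a property with a finite description is the value of a multilinear least-squares problem. We sketch one party at a time. After the unknown tensors which do not involve that party are fixed, the problem is linear, and its value is the average of a quadratic form over the rows of the sketch. We need this average to concentrate from below uniformly over the fixed unknowns, which range over a space of unbounded dimension. The key observation is that each quadratic form is itself the value of a least-squares problem on $n-1$ parties. By induction, a second sketch, used only in the analysis, moves all of these forms into bounded dimension, where a VC bound applies.

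To pass from sketches to tests, suppose that the optimal test often accepts $\psi$. Then $\psi^{\otimes\ell}$ is close to a linear combination of tensor powers of points of $X$. We view this combination as a complex measure on $X$ whose low moments about $\psi$ are small. A sketch keeps these moments small, and keeps $\psi$ far from $X$. In the sketched space there is a polynomial of bounded degree which vanishes on $X$ and has no zero near $\bA\psi$. Integrating it against the measure gives a contradiction. The tester never applies the sketch.

The few-copy lower bound comes from the geometry at a fully product state. We show that, apart from separability properties, some component of the variety always has a direction in its Zariski tangent space which leaves the whole variety at linear speed. States in this direction are $\veps$-far from the property, but only violate the equations of that component to order $\veps^2$.

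\subsection{Open questions}
Can Theorems~\ref{thm:main} and~\ref{thm:poly} be combined into a two-sided test with $\poly_n(s)/\veps^2$ copies? What is the exponent $\alpha$ for partition rank, and what is the exact tradeoff between $\ell$ and $\veps$? Finally, our induction uses independent sketches on distinguishable parties. It would be interesting to know whether Theorem~\ref{thm:sketch} holds for bosons and fermions, where one map acts on every particle.

\section{Preliminaries}
\subsection{Notation}
\paragraph{Spaces, local maps}
All local Hilbert spaces are complex and finite-dimensional. An \emph{$n$-partite space} is a product $\calH=\calH_1\otimes\dots\otimes\calH_n$. We write $\calH_S=\bigotimes_{i\in S}\calH_i$ for $S\subseteq[n]$, with $\calH_\emptyset=\C$, and $\calH^{(d)}=(\C^d)^{\otimes n}$. A \emph{local map} between $n$-partite spaces is a product $A=A_1\otimes\dots\otimes A_n$ of arbitrary linear maps. We use the same letter for a unit vector and the pure state it defines.

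\paragraph{Varieties}
A \emph{variety} in $\calH$ is the common zero set of homogeneous polynomials; for arbitrary polynomials we say \emph{affine variety}. It is \emph{irreducible} if it is not the union of two smaller ones. The Euclidean and Zariski closures of a constructible set agree. In particular, this holds for the image of an affine variety under a polynomial map.

\paragraph{Random variables}
Random objects are set in bold. Gaussian variables are complex, centered and circularly symmetric.

\subsection{Testing entanglement properties}\label{sec:testing}
\begin{definition}
An \emph{entanglement property} assigns a closed set $\calP(\calH)$ of pure states to every $n$-partite space $\calH$, such that $\psi\in\calP(\calH)$ if and only if $U\psi\in\calP(\calH')$, for every product of isometries $U\colon\calH\to\calH'$. Its \emph{cone} $X(\calH)\subseteq\calH$ consists of $0$ and all scalar multiples of vectors in $\calP(\calH)$. The property is \emph{algebraic} if every $X(\calH)$ is a variety.
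\end{definition}

We drop $\calH$ when it is clear. For unit vectors, $\min_{\lambda\in\C}\norm{\psi-\lambda\phi}=\sqrt{1-|\langle\phi,\psi\rangle|^2}$. Thus the trace distance from $\psi$ to a nonempty $\calP(\calH)$ equals the Euclidean distance $\dist(\psi,X)$. The state is \emph{$\veps$-far} if this is at least $\veps$.

A test with one-sided error accepts every state in $\calP(\calH)$ with certainty and rejects every $\veps$-far state with probability at least $2/3$. It may depend on $\calH$. An \emph{adaptive $\ell$-copy test} proceeds in rounds. In each round it takes between $1$ and $\ell$ fresh copies, measures them with a POVM having finitely many outcomes, and discards them. The batch size and the POVM may depend on earlier outcomes. Its cost is the largest total number of copies it can use.

For a closed cone $Y\subseteq\calH$, let $P^Y_\ell$ be the projector onto $\Span\{x^{\otimes\ell}:x\in Y\}$, and put
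\[
R^Y_\ell(z):=\norm{(\one-P^Y_\ell)z^{\otimes\ell}}^2 .
\]
An operator $0\preceq M\preceq\one$ which accepts every state in $Y$ with certainty acts as the identity on this span, so $M\succeq P^Y_\ell$. Hence $P_\ell^Y$ is the best $\ell$-copy test with one-sided error, as in~\cite{LL24}, and $R^Y_\ell(\psi)$ is its rejection probability. In particular $R^Y_\ell(\psi)$ is nondecreasing in $\ell$. A symmetric tensor lies in the image of $P^Y_\ell$ exactly when it is annihilated by all forms of degree $\ell$ that vanish on $Y$.

\begin{lemma}\label{lem:basic}
Let $X$ be the cone of an entanglement property.
\begin{enumerate}
\item If $X(\calH)$ is not a variety, then some state outside $X(\calH)$ is accepted with certainty by every test with one-sided error.
\item If the property is algebraic, then $AX(\calH)\subseteq X(\calH')$ for every local map $A\colon\calH\to\calH'$.
\end{enumerate}
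\end{lemma}
\begin{proof}
For the first item, take a unit vector $\psi$ in the Zariski closure of $X(\calH)$ but not in $X(\calH)$. Then $R^X_\ell(\psi)=0$ for all $\ell$.

For the second, embed both spaces in $\calK=\bigotimes_i(\calH_i\oplus\calH_i')$ and let $x\in X(\calH)$. The tuples $(B_1,\dots,B_n)$ of local operators on $\calK$ with $Bx\in X(\calK)$ form a Zariski closed set. This set contains all tuples of unitaries, which are Zariski dense, so it contains every tuple. Hence $Ax\in X(\calK)\cap\calH'=X(\calH')$.
\end{proof}

Applying the second item to an isometry and to its adjoint shows that the distance to a nontrivial algebraic property is unchanged by embedding in larger local spaces. A lower bound in one dimension therefore holds in all larger dimensions.

\subsection{Formulas and sketches}\label{sec:formulas}
A \emph{signature} is a list $(S_1,\dots,S_s)$ of subsets of $[n]$. A \emph{tuple} with this signature over $\calH$ is a list $y=(y_1,\dots,y_s)$ with $y_a\in\calH_{S_a}$, and $S_a$ is the \emph{support} of the variable $y_a$. A \emph{formula} with support $T\subseteq[n]$ is an expression
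\[
\Phi(y)=\sum_{I}c_I\bigotimes_{a\in I}y_a\ \in\calH_T,\qquad c_I\in\C,
\]
where $I$ ranges over subsets of $[s]$ for which the sets $S_a$, $a\in I$, are pairwise disjoint with union $T$. The same formula can be evaluated over any $\calH$, and we denote its set of values by $\Phi(\calH)$. Maps $A_1,\dots,A_n$ act on $\calH_S$ by $\bigotimes_{i\in S}A_i$ and on tuples entrywise. Writing $A$ for all these actions, we have $\Phi(Ay)=A\Phi(y)$.

A property has a \emph{description of size $s$} if there is a nonempty family $\calF$ of formulas with support $[n]$, each in at most $s$ variables, such that $X(\calH)$ is the closure of $\bigcup_{\Phi\in\calF}\Phi(\calH)$ for every $\calH$. The family may be infinite.

A \emph{sketch} of dimension $m$ consists of independent matrices $\bA_i\colon\calH_i\to\C^m$ with independent Gaussian entries of variance $1/m$. By Wick's formula, $\E(\bA_i^\dagger\bA_i)^{\otimes k}$ is a sum of the $k!$ permutation operators, where a permutation with $c$ cycles has coefficient $m^{c-k}\leq1$. Consequently,
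\begin{equation}\label{eq:wick}
\E\norm{\bA v}^2=\norm{v}^2\quad(v\in\calH_S),\qquad
\E\norm{\bA^{\otimes k}v}^2\leq(k!)^n\norm{v}^2\quad(v\in\calH^{\otimes k}).
\end{equation}

\section{Sketching preserves distance}\label{sec:sketch}
In this section we prove Theorem~\ref{thm:sketch}. To make the induction work, we prove a more general statement.

\subsection{Multilinear least squares}
Divide the variables of a signature into \emph{data} $z$ and \emph{unknowns} $y$. A \emph{system} $\Sigma$ is a finite list of formulas $\Phi_1,\dots,\Phi_L$ in these variables, with arbitrary supports. Its \emph{size} is the total number of variables, and its cost is
\[
\cost_\Sigma(z):=\inf_y\sum_{l=1}^L\norm{\Phi_l(z,y)}^2,
\]
where $y$ ranges over tuples over the same local spaces as $z$.

\begin{theorem}\label{thm:ls}
Let $n\geq0$, $s\geq1$, $\eta\in(0,1)$ and $m\geq\poly_n(s/\eta)$, and let $z$ be a tuple over any $n$-partite space. Let $\bm\Delta\in[0,1]$ be the least number such that
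\[
\cost_\Sigma(\bA z)\geq(1-\bm\Delta)\cost_\Sigma(z)
\]
holds simultaneously for all systems $\Sigma$ of size at most $s$ with data $z$.\footnote{A sum of squared norms of formulas can be rewritten using a bounded number of formulas. Thus all suprema in this subsection range over semialgebraic families, and are measurable.} Then $\E\bm\Delta\leq\eta$. Moreover, each such system satisfies
\begin{equation}\label{eq:two}
\E\big|\cost_\Sigma(\bA z)-\cost_\Sigma(z)\big|\leq2\eta\cost_\Sigma(z).
\end{equation}
\end{theorem}
\begin{proof}
Substituting $\bA y$ for the unknowns and using~\eqref{eq:wick} gives $\E\cost_\Sigma(\bA z)\leq\cost_\Sigma(z)$. The expected upward deviation is therefore at most the expected downward deviation, so~\eqref{eq:two} follows from $\E\bm\Delta\leq\eta$.

We prove the latter by induction on $n$. For $n=0$ the sketch does nothing. For $n\geq1$, apply $\bA_1,\dots,\bA_n$ one after another, and define $\bm\Delta_i$ as in the statement for the $i$th step alone. Then $\bm\Delta\leq\sum_i\bm\Delta_i$. It suffices to show that $\E\bm\Delta_i\leq\eta/n$ when only $\bA_i$ is applied to an arbitrary fixed tuple $z$.

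\smallskip\noindent\emph{Step 1: reduction to quadratic forms.}
Fix a system $\Sigma$. Write $z=(z',z'')$ and $y=(y',y'')$, where two primes mark the variables whose support contains $i$. In an orthonormal basis of $\calH_i$, the tuple $z''$ is a list of slices $z''_b\in W$. Here $W$ is the direct sum of the spaces $\calH_{S_a\setminus\{i\}}$ over the variables in $z''$. The tuple $y''$ is sliced in the same way.

Take the formulas of $\Sigma$ whose support contains $i$, and delete $i$ from all supports. This gives a system $\Sigma'$ of size at most $s$ on $n-1$ parties. Its data are $z'$, $y'$ and one slice $w\in W$, and its unknown is one slice $u$ of $y''$. Put
\[
Q(w):=\cost_{\Sigma'}(z',y',w).
\]
Each monomial of $\Sigma'$ contains exactly one variable from $(w,u)$. So $Q(w)=\min_u\norm{Lw+Mu}^2$ for linear maps $L$ and $M$, and $Q$ is a positive semidefinite Hermitian form on $W$, depending on $\Sigma$ and $y'$.

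The slices of $\bA_iz''$ are $\bw_j/\sqrt m$, where $\bw_1,\dots,\bw_m$ are independent copies of $\bw=\sum_b\bm g_bz''_b$ and the $\bm g_b$ are independent standard Gaussians. Note that $\E Q(\bw)=\sum_bQ(z''_b)$. The slices of $y''$ can be optimized separately, so
\[
\cost_\Sigma(z)=\inf_{y'}\Big(c(y')+\E Q(\bw)\Big),\qquad
\cost_\Sigma(\bA_iz)=\inf_{y'}\Big(c(y')+\frac1m\sum_{j=1}^mQ(\bw_j)\Big),
\]
where $c(y')\geq0$ is the contribution of the remaining formulas. Both infima are over the same set. Let $\calQ$ consist of all forms $Q$ obtained in this way, from any $\Sigma$ and $y'$, that satisfy $\E Q(\bw)=1$. Rescaling the formulas rescales $Q$, and hence
\[
\bm\Delta_i\leq\sup_{Q\in\calQ}\Big(1-\frac1m\sum_{j}Q(\bw_j)\Big)_+ .
\]

\smallskip\noindent\emph{Step 2: truncation.}
We only need a lower bound on the average, so we may truncate, in the spirit of~\cite{KM15}. Let $\kappa=2n/\eta$ and $h(x)=\min\{x,\kappa\}$. For $Q\in\calQ$, the variable $Q(\bw)$ is a convex combination of standard exponential variables, so $\E Q(\bw)^2\leq2$. Since $x-h(x)\leq x^2/(4\kappa)$, we get $\E h(Q(\bw))\geq1-1/(2\kappa)$. By symmetrization (Fact~\ref{fact:vc}), with independent uniform signs $\bm\sigma_j$,
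\begin{equation}\label{eq:rad}
\E\bm\Delta_i\leq\frac1{2\kappa}+2\E\sup_{Q\in\calQ}\Big|\frac1m\sum_j\bm\sigma_jh(Q(\bw_j))\Big| .
\end{equation}

\smallskip\noindent\emph{Step 3: sketching the other parties.}
Let $\eta'=\eta^2/(32n^2)$. Let $\bB$ be an independent sketch of the other $n-1$ parties, of a dimension $m'=\poly_{n-1}(s/\eta')$ supplied by the induction hypothesis. It maps $W$ into a space $W'$ of dimension at most $D=s(m')^{n-1}$. For each $Q\in\calQ$, fix $\Sigma'$ and $y'$ giving rise to it, and let
\[
Q^{\bB}(w'):=\cost_{\Sigma'}(\bB z',\bB y',w').
\]
This is a positive semidefinite form on $W'$. By~\eqref{eq:two} for $n-1$ parties, each fixed $w\in W$ satisfies $\E_{\bB}|Q^{\bB}(\bB w)-Q(w)|\leq2\eta'Q(w)$. Also $|h(x')-h(x)|\leq\kappa|x'-x|/x$ for $x>0$ and $x'\geq0$. Therefore
\[
\E_{\bB}\big|h(Q^{\bB}(\bB w))-h(Q(w))\big|\leq2\kappa\eta',
\]
and this holds when $Q(w)=0$ as well. For fixed vectors $w_j$, signs $\sigma_j$ and $Q\in\calQ$, it follows that
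\[
\Big|\frac1m\sum_j\sigma_jh(Q(w_j))\Big|\leq2\kappa\eta'+\E_{\bB}\sup_{Q'}\Big|\frac1m\sum_j\sigma_jh(Q'(\bB w_j))\Big|,
\]
where $Q'$ ranges over \emph{all} positive semidefinite forms on $W'$. The right-hand side no longer depends on $Q$.

Now average over the signs, keeping $\bB$ and the $w_j$ fixed. We have $h(x)=\int_0^\kappa\one[x>t]\,dt$. The condition $Q'(w')>t$ says that $w'w'^\dagger$ lies in a half-space of the real vector space of Hermitian operators on $W'$. These sets thus have VC dimension at most $D^2+1$, and Fact~\ref{fact:vc} bounds the average of the last supremum by $O(\kappa D/\sqrt m)$, with an absolute constant. Substituting into~\eqref{eq:rad},
\[
\E\bm\Delta_i\leq\frac1{2\kappa}+4\kappa\eta'+O\Big(\frac{\kappa D}{\sqrt m}\Big)=\frac{\eta}{2n}+O\Big(\frac{nD}{\eta\sqrt m}\Big).
\]
This is at most $\eta/n$ once $m$ exceeds a constant multiple of $n^4D^2/\eta^4=\poly_n(s/\eta)$.
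\end{proof}

\subsection{Algebraic properties have finite descriptions}
The next proposition is a multipartite form of the unirationality theorem of Bik, Draisma, Eggermont and Snowden~\cite{BDES23}. We include a direct proof, based on the differentiation argument of~\cite{Dra19}. In this subsection all variables have nonempty support.

\begin{proposition}\label{prop:desc}
Let $X$ be the cone of an algebraic entanglement property. There are a signature and a Zariski closed set $\calF$ of formulas with this signature such that $X(\calH)=\bigcup_{\Phi\in\calF}\Phi(\calH)$ for every $\calH$.
\end{proposition}

\begin{lemma}\label{lem:dense}
Let $q$ be a tuple with $s$ entries over $\calH$, and let $m\geq1$. At least one of the following holds.
\begin{enumerate}
\item The tuples $Aq$, for $A_i\colon\calH_i\to\C^m$, are Zariski dense among tuples with the same signature over $\calH^{(m)}$.
\item For some $S$, a nontrivial linear combination of the entries of $q$ with support $S$ equals a formula in at most $s(2m)^n$ tensors whose supports are proper subsets of $S$. (If $|S|=1$, this formula is zero.)
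\end{enumerate}
\end{lemma}
\begin{proof}
Suppose the first item fails, and let $f\neq0$ be a polynomial of least degree vanishing on all $Aq$. Let $S$ be inclusion-maximal among the supports of the entries on which $f$ depends. Then there are an entry $a_0$ with support $S$ and an index $J=(j_i)_{i\in S}\in[m]^S$ such that the partial derivative $\partial_{a_0,J}f$ is a nonzero polynomial. By minimality of the degree, it is nonzero at some point $A^0q$.

For $i\in S$ put $A_i=A^0_i+\ket{j_i}\xi_i$, where $\xi_i\in\calH_i^*$ is variable, and put $A_i=A_i^0$ otherwise. Each coordinate of $Aq$ is a sum, over $T\subseteq S$, of a multilinear form in $(\xi_i)_{i\in T}$, that is, of a tensor with support $T$. There are at most $s(2m)^n$ such tensors in total. Among the coordinates on which $f$ depends, a term with $T=S$ occurs only in the coordinates $(a,J)$ with $S_a=S$, and there it equals $q_a$. Extracting from $f(Aq)=0$ the part of degree one in every $\xi_i$ shows that
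\[
\sum_{a:\,S_a=S}\partial_{a,J}f(A^0q)\,q_a
\]
is a formula in the tensors with $\emptyset\neq T\subsetneq S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:desc}]
Call a formula \emph{valid} if $\Phi(\calH)\subseteq X(\calH)$ for all $\calH$. For a signature $\sigma$, the formulas with $\Phi(\calH^{(m)})\subseteq X$ form a Zariski closed subset of a finite-dimensional space. These sets decrease with $m$, so they stabilize at some $m(\sigma)$, where they equal the set of valid formulas.

We claim that for some $s$, every vector in $X$ is a value of a valid formula in at most $s$ variables. If not, choose $x_1,x_2,\ldots\in X$, in varying dimensions, such that $x_j$ is not a value of any valid formula in at most $j$ variables. The \emph{type} of a signature is $(s_n,\dots,s_1)$, where $s_k$ counts the variables whose support has $k$ elements. Types are well-ordered lexicographically. Consider the signatures for which infinitely many $x_j$ are values of formulas, valid or not, with that signature. A single variable with support $[n]$ is one example. Let $\sigma$ be one of least type, and write $x_j=\Phi_j(q_j)$ for these $j$.

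Apply Lemma~\ref{lem:dense} to $q_j$ with $m=m(\sigma)$. By Lemma~\ref{lem:basic}, $\Phi_j(Aq_j)=Ax_j\in X$ for all $A$. So the first alternative implies that $\Phi_j$ is valid, which is impossible for large $j$. In the second alternative we can solve for one entry of $q_j$ and substitute. This expresses $x_j$ by a formula in which one variable is replaced by a bounded number of variables with smaller supports. Only finitely many signatures arise in this way, so one of them occurs infinitely often. It has smaller type than $\sigma$, a contradiction.

Finally, take a signature with $s$ variables for each nonempty support, and let $\calF$ be its set of valid formulas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
The first statement follows from Proposition~\ref{prop:desc}. Given a description $\calF$ of size $s$, the quantity $\dist(z,X)^2$ is the infimum over $\Phi\in\calF$ of the cost of the single formula $z-\Phi(y)$. These systems have size at most $s+1$, so Theorem~\ref{thm:ls} gives
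\begin{equation}\label{eq:lower}
\dist(\bA z,X)^2\geq(1-\bm\Delta)\dist(z,X)^2,\qquad \norm{\bA z}^2\geq(1-\bm\Delta)\norm z^2,
\end{equation}
where the second inequality comes from the formula $z$. Since $X$ is closed under local maps,~\eqref{eq:wick} gives $\E\dist(\bA z,X)^2\leq\dist(z,X)^2$. Choosing $m$ so that $\E\bm\Delta\leq\eta/2$ finishes the proof, as for~\eqref{eq:two}.
\end{proof}

\begin{corollary}\label{cor:good}
For every nontrivial algebraic property and all sufficiently large $m$, the following holds. For every state $\psi$ in any local dimensions, with probability at least $1/2$,
\[
\dist(\bA\psi,X)\geq\tfrac12\dist(\psi,X)\qquad\text{and}\qquad\tfrac12\leq\norm{\bA\psi}\leq2 .
\]
\end{corollary}
\begin{proof}
Take $\E\bm\Delta\leq1/8$ in~\eqref{eq:lower}. By Markov's inequality, $\Pr[\bm\Delta>3/4]\leq1/6$ and $\Pr[\norm{\bA\psi}>2]\leq1/4$.
\end{proof}

\section{Test for algebraic properties}\label{sec:test}
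In this section we bound the rejection probability of the test $P_\ell^X$ for all large $\ell$ at once.

\begin{theorem}\label{thm:sound}
For every nontrivial algebraic entanglement property there are an integer $K\geq1$ and a constant $c\in(0,1]$ such that, for every $\ell>K$ and every $\veps$-far state $\psi$ in any local dimensions,
\[
R^X_\ell(\psi)\geq c\,\big(1-R^X_\ell(\psi)\big)\min\big\{\ell\veps^2,(\ell\veps^2)^K\big\}.
\]
\end{theorem}

We use the following lemma, whose proof is in Section~\ref{sec:sep}. Its point is that the degree and the constant do not depend on $z$, even near singular points.

\begin{lemma}\label{lem:sep}
For every nonempty affine variety $Y\subsetneq\C^D$ there are constants $K$ and $C$ with the following property. For each $z\notin Y$ there is a polynomial $g$ vanishing on $Y$ such that
\[
g(z+h)=1+\sum_{k=1}^K\langle g_k,h^{\otimes k}\rangle,\qquad\norm{g_k}\leq C\dist(z,Y)^{-k}.
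\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Fix $m$ as in Corollary~\ref{cor:good}, large enough that $X(\calH^{(m)})\neq\calH^{(m)}$. Let $K$ and $C$ be given by Lemma~\ref{lem:sep} for this variety. Write $R=R^X_\ell(\psi)$. We may assume $R<1$. The vector $v=P^X_\ell\psi^{\otimes\ell}/(1-R)$ satisfies $\langle\psi^{\otimes\ell},v\rangle=1$ and $\norm v^2=1/(1-R)$.

By definition, $v$ is a finite linear combination of tensor powers of points of $X$. Rescaling those points which are not orthogonal to $\psi$, we can write
\[
v=\sum_jc_j(\psi+h_j)^{\otimes\ell}+v',\qquad \psi+h_j\in X,\quad h_j\perp\psi,\quad v'\in(\psi^\perp)^{\otimes\ell}.
\]
Then $\sum_jc_j=1$. Let $\mu_k=\sum_jc_jh_j^{\otimes k}$. For $k<\ell$, the component of $v$ with exactly $k$ factors in $\psi^\perp$ has squared norm $\binom\ell k\norm{\mu_k}^2$. Since $K<\ell$,
\begin{equation}\label{eq:moments}
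\sum_{k=1}^K\binom\ell k\norm{\mu_k}^2\leq\norm v^2-1=\frac R{1-R}.
\end{equation}

Let $A$ be a local map into $\calH^{(m)}$ with $\dist(A\psi,X)\geq\veps/2$, and let $g$ be the polynomial from Lemma~\ref{lem:sep} for $z=A\psi$. Every point $A\psi+Ah_j$ lies in $X$, so
\[
0=\sum_jc_j\,g(A\psi+Ah_j)=1+\sum_{k=1}^K\langle g_k,A^{\otimes k}\mu_k\rangle .
\]
Hence $1\leq C\sum_{k=1}^K(2/\veps)^k\norm{A^{\otimes k}\mu_k}$. A sketch satisfies this inequality with probability at least $1/2$, and the tensors $\mu_k$ do not depend on the sketch. Taking expectations and using~\eqref{eq:wick},
\[
\frac12\leq C\sum_{k=1}^K(2/\veps)^k(k!)^{n/2}\norm{\mu_k}.
\]
By the Cauchy--Schwarz inequality,~\eqref{eq:moments}, and $\binom\ell k\geq(\ell/k)^k$,
\[
\frac14\leq C^2\,\frac R{1-R}\sum_{k=1}^K\frac{(4k)^k(k!)^n}{(\ell\veps^2)^k}.
\]
The sum is $O(\max\{(\ell\veps^2)^{-1},(\ell\veps^2)^{-K}\})$, which proves the theorem.
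\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the property is not algebraic, the state from Lemma~\ref{lem:basic} has positive distance from the closed set $\calP(\calH)$ and is never rejected. This remains true after embedding $\calH$ in some $\calH^{(d)}$.

If the property is algebraic, take $\ell>K$ with $\ell\geq2/(c\veps^2)$. Theorem~\ref{thm:sound} gives $R^X_\ell(\psi)\geq2/3$ for every $\veps$-far state. For the lower bound, fix a dimension in which some state lacks the property. By continuity, for all small $\veps$ there is a state $\psi$ at distance exactly $\veps$. If $\phi$ is a closest state with the property, then a one-sided test on $N$ copies accepts $\psi$ with probability at least $|\langle\phi,\psi\rangle|^{2N}\geq1-N\veps^2$. So $N\geq2/(3\veps^2)$.
\end{proof}

\begin{corollary}\label{cor:mixed}
Consider a nontrivial property of $n$-partite mixed states which is closed in each dimension and unaffected by local isometries. If it has a test with one-sided error for every dimension and distance, then $O(1/\veps^2)$ copies suffice, independently of the dimension.
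\end{corollary}
\begin{proof}
The purifications of its members form an entanglement property on $n+1$ parties. Every other pure state is rejected with positive probability by some one-sided test, so this property is algebraic by Lemma~\ref{lem:basic}. The random purification channel of~\cite{TWZ25} (see also~\cite[Theorem~3.1]{LT26}) maps $\rho^{\otimes N}$ exactly to a mixture of states $\psi^{\otimes N}$ in which $\psi$ purifies $\rho$. If $\rho$ is $\veps$-far then so is each purification, since the partial trace does not increase trace distance. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Few-copy tests with one-sided error}\label{sec:few}
\subsection{Adaptive tests and irreducible subvarieties}
We need a state-by-state variant of the adaptivity theorem of~\cite{LL24} which allows the batch size to vary. It rests on the same use of irreducibility.

\begin{lemma}\label{lem:adapt}
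Suppose an adaptive test accepts every state in an irreducible variety $Y\neq\{0\}$ with certainty. On input $\psi$, it rejects with probability at most $\E\sum_jR^Y_{\bm\ell_j}(\psi)$, where $\bm\ell_j$ is the batch size in round $j$.
\end{lemma}
\begin{proof}
Consider a rejecting transcript, with POVM elements $M_j$ acting on $\ell_j$ copies. It has probability zero on every state in $Y$, so the varieties $\{x:M_jx^{\otimes\ell_j}=0\}$ cover $Y$. By irreducibility one of them contains $Y$, which means that $M_jP^Y_{\ell_j}=0$. Call an outcome with this property \emph{forbidden}. In any round, the forbidden POVM elements sum to at most $\one-P^Y_{\ell_j}$. Conditioned on the past, a forbidden outcome therefore occurs with probability at most $R^Y_{\ell_j}(\psi)$. A union bound over the rounds finishes the proof.
\end{proof}

\subsection{Hard instances near a product state}
Fix $d\geq3$, work in $\calH^{(d)}$, and let $o=\ket0^{\otimes n}$. For a partition $\pi$ of $[n]$, let $\Prod(\pi)$ be the irreducible variety of vectors that are products across $\pi$. For a variety $Y\ni o$, put $\widetilde Y=\{h\in o^\perp:o+h\in Y\}$. Two first-order approximations of $\widetilde Y$ at the origin will be relevant.
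\begin{itemize}
\item The \emph{Zariski tangent space} $T(Y)\subseteq o^\perp$ is the common kernel of the differentials at $0$ of all polynomials vanishing on $\widetilde Y$.
\item The \emph{tangent cone} $C(Y)\subseteq T(Y)$ is the set of limits of sequences $\lambda_kh_k$, where $\lambda_k\in\C$, $h_k\in\widetilde Y$ and $h_k\to0$.
\end{itemize}
The tangent cone of a finite union is the union of the tangent cones. If $Y$ is irreducible, then $C(Y)$ is a variety of the same dimension as $\widetilde Y$ (Fact~\ref{fact:ag}).

\begin{proposition}\label{prop:tangent}
Let $d\geq3$, and let $X\neq\{0\}$ be a variety in $\calH^{(d)}$ which is closed under local maps. If $X$ is not a union of sets $\Prod(\pi)$, then it has an irreducible component $Y$ with $T(Y)\not\subseteq C(X)$.
\end{proposition}
\begin{proof}
Each component $Y$ is closed under local maps. Indeed, the closure of $\{Ax:A\text{ local},\,x\in Y\}$ is irreducible and lies between $Y$ and $X$. In particular, $Y$ contains all product vectors.

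For $\emptyset\neq S\subseteq[n]$, let $\calK_S$ be the span of the basis strings whose nonzero letters occupy exactly the positions in $S$. Write $\ket{a_S}$ for the string with the letter $a$ on $S$ and $0$ elsewhere. The group $\mathrm{GL}_{d-1}(\C)^n$, acting on the nonzero letters, preserves $\widetilde Y$. The spaces $\calK_S$ are pairwise non-isomorphic irreducible representations of this group, and their direct sum is $o^\perp$. Hence $T(Y)=\bigoplus_{S\in\calT(Y)}\calK_S$ for some family $\calT(Y)$ of sets. Note that
\begin{equation}\label{eq:line}
o+t\ket{1_S}\in Y\text{ for all }t\in\C\quad\Longrightarrow\quad S\in\calT(Y).
\end{equation}
In particular, $\calT(Y)$ contains all singletons.

\smallskip\noindent\emph{Claim 1: if no pair $\{i,j\}\in\calT(Y)$ meets two blocks of $\pi$, then $Y\subseteq\Prod(\pi)$.}
This is a variant of the observation of Popescu and Rohrlich~\cite{PR92} that entanglement can be localized on a pair of parties. View a nonzero $x\in Y$ as a multilinear form $f(\xi_1,\dots,\xi_n)$, and let $i$ and $j$ lie in different blocks. Fixing all other arguments leaves a bilinear form of rank at most one. Otherwise local maps would take $x$ to $o+t\ket{1_{\{i,j\}}}$, contrary to~\eqref{eq:line}. Thus all mixed derivatives of $\log f$ in $\xi_i$ and $\xi_j$ vanish wherever $f\neq0$. On a small polydisc about a point $\xi^0$ with $f(\xi^0)=1$, the function $\log f$ is therefore a sum of functions of the separate blocks. This gives
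\[
f(\xi)=\prod_{B\in\pi}f\big(\xi_B,\xi^0_{[n]\setminus B}\big).
\]
As a polynomial identity it holds everywhere, so $x\in\Prod(\pi)$.

\smallskip\noindent\emph{Claim 2: if $T(Y)=C(Y)$, then $Y=\Prod(\pi)$ for some $\pi$, and $\calT(Y)$ consists of the nonempty subsets of the blocks of $\pi$.}
Let $S,S'\in\calT(Y)$, possibly equal, share an element $i$. Then $u=\ket{1_S}+\ket{2_{S'}}$ lies in $C(Y)$, say $u=\lim\lambda_kh_k$. Apply $\one-\proj0$ on party $i$ to the vectors $\lambda_k(o+h_k)\in Y$. This local map kills $o$ and fixes $u$, so in the limit $u\in Y$.

The two strings in $u$ differ exactly on $S\cup S'$. Local maps therefore take $u$ to $o+t\ket{1_{S''}}$ for any nonempty $S''\subseteq S\cup S'$, and all these sets belong to $\calT(Y)$ by~\eqref{eq:line}. It follows that the maximal members of $\calT(Y)$ form a partition $\pi$, and that $\calT(Y)$ is as claimed. By Claim~1, $Y\subseteq\Prod(\pi)$. Moreover
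\[
\dim\widetilde Y=\dim C(Y)=\dim T(Y)=\sum_{B\in\pi}\big(d^{|B|}-1\big),
\]
which is the projective dimension of $\Prod(\pi)$. Since $\Prod(\pi)$ is irreducible, $Y=\Prod(\pi)$.

\smallskip
Now suppose that $T(Y)\subseteq C(X)$ for every component $Y$. Given $Y$, choose a component $Y'$ such that $T(Y')$ contains $T(Y)$ and is maximal subject to this. The linear space $T(Y')$ is irreducible and is covered by the tangent cones of the components. So $T(Y')\subseteq C(Y'')\subseteq T(Y'')$ for some component $Y''$, and both inclusions are equalities by maximality. Claim~2 gives $Y''=\Prod(\pi)$. As $T(Y)\subseteq T(Y'')$, Claim~1 gives $Y\subseteq Y''$, and so $Y=\Prod(\pi)$. This holds for every component, contrary to the hypothesis.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:few}}
The two-copy product test for a partition $\pi$ always accepts states in $\Prod(\pi)$, and rejects states that are $\veps$-far from it with probability $\Omega(\veps^2)$~\cite{HM13}. For a separability property, run it $O(1/\veps^2)$ times for each partition in the list, and reject if every partition is rejected at least once. The matching lower bound is in Theorem~\ref{thm:main}. From now on, assume that $\calP$ is not a separability property.

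\begin{proof}[Proof of item 1]
There is $d_0\geq3$ for which $X(\calH^{(d_0)})$ is not a union of sets $\Prod(\pi)$. Otherwise a single list of partitions would work for infinitely many $d$, and hence in all dimensions. It suffices to prove the bound in dimension $d_0$. By Proposition~\ref{prop:tangent}, there are a component $Y$ and a unit vector $u\in T(Y)\setminus C(X)$. Let
\[
\psi_t=\frac{o+tu}{\sqrt{1+t^2}}.
\]

We first check that $\dist(\psi_t,X)\geq c't$ for some $c'>0$ and all small $t>0$. If not, there are $t_k\to0$ and $x_k\in X$ with $\norm{x_k-o-t_ku}/t_k\to0$. Write $x_k=\lambda_k(o+h_k)$ with $h_k\in\widetilde X$. Then $\lambda_k\to1$, $h_k\to0$ and $(\lambda_k/t_k)h_k\to u$, contradicting $u\notin C(X)$.

Next, every form vanishing on $Y$ vanishes at $o$, and so does its derivative along $u$. Hence the components of $\psi_t^{\otimes k}$ with zero or one factor of $u$ lie in the image of $P^Y_k$. The squared norm of the rest is the probability of at least two successes in $k$ independent trials of probability $t^2/(1+t^2)$. Thus $R^Y_k(\psi_t)\leq\binom k2t^4$. By Lemma~\ref{lem:adapt}, an adaptive $\ell$-copy test using $N$ copies rejects $\psi_t$ with probability at most $N\ell t^4/2$. Taking $t=\veps/c'$ gives $N=\Omega(1/(\ell\veps^4))$.
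\end{proof}

\begin{proof}[Proof of item 2]
For $K<\ell\leq1/\veps^2$, Theorem~\ref{thm:sound} gives $R_\ell^X(\psi)\geq\frac c2(\ell\veps^2)^K$ on $\veps$-far states. Repeat the test $O((\ell\veps^2)^{-K})$ times. The bound remains true if $K$ is increased, as it will be below.
\end{proof}

\begin{proof}[Proof of item 3]
Let $\calF_1,\dots,\calF_J$ be the irreducible components of the set $\calF$ in Proposition~\ref{prop:desc}, and let $X_j(\calH)$ be the closure of $\bigcup_{\Phi\in\calF_j}\Phi(\calH)$. Discard any $X_j$ that is identically $\{0\}$. In every dimension, the $X_j$ are irreducible varieties with union $X$, and each $X_j$ is closed under local maps. Fix $m$ as in the proof of Theorem~\ref{thm:sound}. Increase $K$ so that the ideals of all the $X_j(\calH^{(m)})$ are generated in degree at most $K$. For $\ell>K$ and small $\veps>0$, define
\[
\gamma_\ell(\veps):=\min\big\{R^{X_j}_\ell(\psi):\ j\in[J],\ \psi\in\calH^{(m)},\ \norm\psi=1,\ \dist(\psi,X)\geq\veps\big\}.
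\]
This function is positive by compactness, and it is semialgebraic. By Fact~\ref{fact:sa}, $\gamma_\ell(\veps)=\Theta(\veps^\alpha)$ for a rational $\alpha$.

The exponent does not depend on $\ell$. Indeed, $R_\ell^{X_j}(\psi)$ is within constant factors of $\sum_f|f(\psi)|^2$, where $f$ runs over any finite spanning set of the degree-$\ell$ part of the ideal. Multiplying these forms by all coordinate functions gives a spanning set in degree $\ell+1$, and does not change the sum on unit vectors.

For the lower bound, apply Lemma~\ref{lem:adapt} to a pair $(X_j,\psi)$ attaining the minimum. A test using $N$ copies has at most $N$ rounds, so $2/3\leq N\gamma_\ell(\veps)$. Hence $N_\ell(\veps,d)=\Omega(\veps^{-\alpha})$ for all $d\geq m$.

For the upper bound, let $\psi$ be $\veps$-far in any dimension. The map $\bA^{\otimes\ell}$ sends the span of the tensor powers of $X_j(\calH)$ into the corresponding span for $X_j(\calH^{(m)})$. By~\eqref{eq:wick},
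\[
\E R^{X_j}_\ell(\bA\psi)\leq\E\norm{\bA^{\otimes\ell}(\one-P_\ell^{X_j})\psi^{\otimes\ell}}^2\leq(\ell!)^nR^{X_j}_\ell(\psi).
\]
On the event in Corollary~\ref{cor:good}, the normalization of $\bA\psi$ is $\veps/4$-far, so $R_\ell^{X_j}(\bA\psi)\geq4^{-\ell}\gamma_\ell(\veps/4)$. Therefore $R^{X_j}_\ell(\psi)=\Omega(\veps^\alpha)$ for every $j$. Run each test $P_\ell^{X_j}$ a total of $O(\veps^{-\alpha})$ times, and reject if every $X_j$ is rejected at least once. This has one-sided error, so $N_\ell(\veps,d)=O(\veps^{-\alpha})$. Comparing with item~1 gives $\alpha\geq4$.
\end{proof}

\section{Polynomial bounds with two-sided error}\label{sec:poly}
So far the sketch has only appeared in the analysis. To prove Theorem~\ref{thm:poly} we produce copies of the sketched state. Applying $\bA$ by postselection would succeed with a probability that vanishes as $d$ grows, so we use the following procedure instead.

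\begin{proposition}\label{prop:resample}
For every $L\geq1$, $\eta\in(0,1)$ and finite-dimensional Hilbert space $W$, there is a channel acting on $O(L^8/\eta^{11})$ copies of $W$, with an absolute constant, which has the following property. Given copies of any mixed state $\rho$, its output is within trace distance $\eta$ of $\E\,(\bw\bw^\dagger/\norm{\bw}^2)^{\otimes L}$, where $\bw$ is Gaussian with covariance $\rho$.
\end{proposition}

We defer the proof to Section~\ref{sec:resample}. It consumes copies of $\rho$ to simulate a continuous-time evolution, as in~\cite{LMR14}. The related task of estimating observables in the moments of the Scrooge ensemble from copies of $\rho$ is studied in~\cite{WTP26}.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\delta=\dist(\psi,X)$, and let $\eta$ be a small constant multiple of $\veps$. By Theorem~\ref{thm:sketch} and~\eqref{eq:two}, there is $m=\poly_n(s/\veps)$ for which $\E|\dist(\bA\psi,X)^2-\delta^2|\leq\eta\delta^2$ and $\E|\norm{\bA\psi}^2-1|\leq\eta$. By Markov's inequality, the state $\bm\phi=\bA\psi/\norm{\bA\psi}$ satisfies $|\dist(\bm\phi,X)-\delta|\leq\veps/2$ with probability at least $0.9$. Given $L=O(m^n/\veps^2)$ copies of $\bm\phi$, pure state tomography~\cite{Hay98} returns a state within trace distance $\veps/2$ of it with probability at least $0.9$. We output the distance from that state to the property.

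It remains to prepare these copies. Let $\chi$ be any pure state, and let $\rho$ be obtained from $\chi$ by replacing party $i$ with the maximally mixed state on $\C^m$. Then $\bA_i\chi$ is a Gaussian vector with covariance exactly $\rho$. Proposition~\ref{prop:resample} thus converts copies of $\chi$ into copies of $\bA_i\chi/\norm{\bA_i\chi}$, averaged over $\bA_i$, with polynomial overhead. We do this for each party in turn, with error $1/(10n)$ each time. By linearity, the result is within trace distance $0.1$ of the average of $L$ copies of $\bm\phi$. In total we use $\poly_n(L)$ copies and succeed with probability at least $0.7$.
\end{proof}

\appendix
\section{Deferred proofs}
\subsection{Separating a point from a variety}\label{sec:sep}
In this section we prove Lemma~\ref{lem:sep}. Reducing to hypersurfaces by projection is a standard device for \L{}ojasiewicz inequalities~\cite{JKS92}. To choose the direction, we use the principle that a point where a form is largest stays away from its zeros, as in~\cite{GKP23}.

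\begin{lemma}\label{lem:hyper}
Let $Y\subseteq\C^D$ be a nonempty irreducible affine variety of degree at most $e$ which avoids the open ball of radius $\rho>0$ about the origin. Some polynomial of degree at most $e$ vanishes on $Y$ and has no zero in the open ball of radius $\rho/(2e)^{D-1}$.
\end{lemma}
\begin{proof}
We use induction on $D$ and Fact~\ref{fact:ag}. If $\dim Y=D-1$, which is always the case for $D=1$, take the equation of $Y$. Otherwise, project the projective closure of $Y$ from the origin. The image is a proper subvariety of $\mathbb P^{D-1}$ of degree at most $e$, so a nonzero form $F$ of degree at most $e$ vanishes on $Y$.

Let $u$ maximize $|F|$ on the unit sphere. Up to a phase, any $x\in Y$ equals $\norm x(u\cos\theta+w\sin\theta)$ for a unit vector $w\perp u$ and $\theta\in[0,\pi/2]$. The function $\varphi\mapsto F(u\cos\varphi+w\sin\varphi)$ is a trigonometric polynomial of degree at most $e$. Its modulus is largest at $0$, and it vanishes at $\theta$. By Bernstein's inequality its derivative is bounded by $e|F(u)|$, so $\theta\geq1/e$. The orthogonal projection $p$ onto $u^\perp$ therefore satisfies $\norm{px}=\norm x\sin\theta\geq\rho/(2e)$ on $Y$. Apply the induction hypothesis to the closure of $p(Y)$, and compose the resulting polynomial with $p$.
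\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Let $K$ be the sum of the degrees of the components of $Y$, and put $\rho=\dist(z,Y)/(2K)^{D-1}$. Apply Lemma~\ref{lem:hyper} to each component, with the origin moved to $z$, and multiply the results. We obtain a polynomial $g$ of degree at most $K$ which vanishes on $Y$ and has no zero at distance less than $\rho$ from $z$. Normalize it so that $g(z)=1$, and take the tensors $g_k$ to be symmetric.

For a unit vector $h$ we have $g(z+th)=\prod_j(1-t/t_j)$, with at most $K$ factors and $|t_j|\geq\rho$. Hence $|\langle g_k,h^{\otimes k}\rangle|\leq\binom Kk\rho^{-k}$. All norms on the space of forms of degree $k$ in $D$ variables are equivalent, so $\norm{g_k}\leq C\dist(z,Y)^{-k}$, where $C$ depends only on $K$ and $D$.
\end{proof}

\subsection{Preparing copies of a Gaussian vector}\label{sec:resample}
In this section we prove Proposition~\ref{prop:resample}. All implied constants here are absolute. The channel maintains a register holding a variable, classically known number $j$ of copies of $W$, which we call particles. For the analysis, write $\rho=\sum_ip_i\proj i$. For a vector $\nu$ of nonnegative integers with sum $j$, let $\ket\nu\in W^{\otimes j}$ be the normalized symmetric state with $\nu_i$ particles in $\ket i$. We write $\nu\pm e_i$ for the result of changing $\nu_i$ by one.

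\paragraph{The target state}
Given $\bw$, take a Poisson number of copies of $\bw/\norm{\bw}$, with mean $t\norm{\bw}^2$. Integrating over the independent coordinates of $\bw$ gives the thermal state
\[
\Theta_t:=\E\bigoplus_{j\geq0}\mathrm e^{-t\norm{\bw}^2}\frac{t^j}{j!}(\bw\bw^\dagger)^{\otimes j}=\sum_\nu\Big(\prod_i\frac{(tp_i)^{\nu_i}}{(1+tp_i)^{\nu_i+1}}\Big)\proj\nu .
\]
The particle number $\bm j$ has mean $t$ and variance at most $t+t^2$. Differentiating shows that $\frac{d}{dt}\Theta_t=\mathcal L\Theta_t$, where $\mathcal L$ is the generator of the Markov chain which moves from $\nu$ to $\nu+e_i$ at rate $p_i(\nu_i+1)$, and to $\nu-e_i$ at rate $p_i\nu_i$. The total rate out of $\nu$ is at most $2j+1$. We simulate this chain, starting from the empty register $\Theta_0$.

\paragraph{One step}
Fix a step length $\delta$ and an integer $M$. If $\delta(2j+1)>1$, do nothing. Otherwise take $M+1$ fresh copies of $\rho$, labelled $0,\dots,M$. Let $\Pi$ project onto the symmetric subspace of the $j$ particles and copy $0$. For each particle $a$, let $S_a$ be the average of the operators swapping $a$ with copy $b$, over $b\in[M]$, and let $S_a^+$ be its positive part. Measure with the effects
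\[
E_0=\delta(j+1)\Pi,\qquad E_a=\delta S_a^+\quad(a\in[j]),\qquad\one-F,\quad\text{where }F=E_0+\sum_aE_a,
\]
using their square roots as Kraus operators. This is legitimate since $\norm F\leq\delta(2j+1)\leq1$. On outcome $0$, add copy $0$ to the register. On outcome $a$, discard particle $a$. Discard all other fresh copies.

We compute the action of this step on $\proj\nu$. Since $\Pi(\ket\nu\otimes\ket i)=\sqrt{(\nu_i+1)/(j+1)}\,\ket{\nu+e_i}$, outcome $0$ contributes
\[
\delta\sum_ip_i(\nu_i+1)\proj{\nu+e_i}.
\]
Tracing $S^+_a$ against the fresh copies leaves an operator on particle $a$ which commutes with all diagonal unitaries, say $\sum_ir_i\proj i$. In the state $\proj i\otimes\rho^{\otimes M}$, one swap has expectation $p_i$, and a product of two different swaps has expectation $p_i^2$. So $S_a$ has mean $p_i$ and variance at most $1/M$, which gives $p_i\leq r_i\leq p_i+M^{-1/2}$. Using $\ket\nu=\sum_i\sqrt{\nu_i/j}\,\ket{\nu-e_i}\otimes\ket i$, the outcomes $a\in[j]$ together contribute
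\[
\delta\sum_ir_i\nu_i\proj{\nu-e_i}.
\]
Tracing $F$ against the fresh copies leaves an operator for which $\ket\nu$ is an eigenvector, with eigenvalue $\lambda=\delta\sum_i(p_i(\nu_i+1)+r_i\nu_i)$. Since $\sqrt{\one-F}=\one-F/2+O(\norm F^2)$, the last outcome contributes $(1-\lambda)\proj\nu$, up to $O(\norm F^2)$ in trace norm. Altogether, the step agrees with $\mathrm{id}+\delta\mathcal L$ on $\proj\nu$ up to
\[
O\big(\delta^2(j+1)^2+\delta jM^{-1/2}\big)
\]
in trace norm. This bound also holds when $\delta(2j+1)>1$.

\paragraph{Total error}
Run $T/\delta$ steps, where $T\geq1$. For $t\leq T$ we have $\norm{\mathcal L^2\Theta_t}_1=O(\E(\bm j+1)^2)=O(T^2)$. By Taylor's theorem, each step therefore takes $\Theta_t$ to within $O(\delta^2T^2+\delta TM^{-1/2})$ of $\Theta_{t+\delta}$. Channels do not increase trace distance, so the final state is within $O(\delta T^3+T^2M^{-1/2})$ of $\Theta_T$.

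At the end, output $L$ of the particles if there are enough, and a fixed state otherwise. Applied to $\Theta_T$, this gives the desired state up to an error of
\[
\Pr[\bm j<L]\leq\mathrm e\,\E\mathrm e^{-\bm j/L}=\mathrm e\prod_i\big(1+Tp_i(1-\mathrm e^{-1/L})\big)^{-1}\leq\frac{2\mathrm eL}{T}.
\]
Choose $T=\Theta(L/\eta)$, $\delta=\Theta(\eta/T^3)$ and $M=\Theta(T^4/\eta^2)$, with $T/\delta$ an integer. The total error is at most $\eta$, and we use $(M+1)T/\delta=O(L^8/\eta^{11})$ copies.\qed

\section{Miscellaneous facts}
\begin{fact}[{\cite[Section~8.3]{Ver18}}]\label{fact:vc}
Let $\bm\sigma_j$ be independent uniform signs. For i.i.d.\ $\bw_1,\dots,\bw_m$, independent of the signs, and a class of uniformly bounded functions $f$,
\[
\E\sup_f\Big|\frac1m\sum_jf(\bw_j)-\E f(\bw_1)\Big|\leq2\E\sup_f\Big|\frac1m\sum_j\bm\sigma_jf(\bw_j)\Big|.
\]
For fixed points $w_j$ and a class of indicator functions of VC dimension at most $v$, where $v\geq1$, we have $\E\sup_f|\frac1m\sum_j\bm\sigma_jf(w_j)|\leq C\sqrt{v/m}$ for an absolute constant $C$. Half-spaces in $\mathbb R^k$ have VC dimension $k+1$.
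\end{fact}

\begin{fact}[{\cite[Lecture~18]{Har92}, \cite[Chapter~9, \S7]{CLO15}}]\label{fact:ag}
Let $Y$ be an irreducible proper subvariety of complex affine or projective space, of degree $e$. Then $Y$ lies on a hypersurface of degree at most $e$, and if $Y$ has codimension one it is the zero set of a polynomial of degree $e$. The closure of its image under a linear projection is irreducible of degree at most $e$. In the affine case, the set of limits of secant directions at any point of $Y$ is a variety of dimension $\dim Y$.
\end{fact}

\begin{fact}[see \cite{BCR98}]\label{fact:sa}
A positive semialgebraic function on an interval $(0,\veps_0]$ is asymptotic to $a\veps^\alpha$ as $\veps\to0$, for some $a>0$ and rational $\alpha$.
\end{fact}

\end{document}
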